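# An Elementary Proof of the Stochastic Complexity Formula for Non-Regular Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe's theorem says that the stochastic complexity of an analytic learning machine with $d$ parameters is $\lambda_1\log n-(m_1-1)\log\log n+O(1)$, with $\lambda_1>0$ rational and $1\le m_1\le d$. We give a short proof whose only tool beyond basic analysis and probability is the Weierstrass preparation theorem. It uses no b-function, inverse Mellin transform or empirical process theory, and it does not cite resolution of singularities. We also recover the description of $\lambda_1$ and $m_1$ by a zeta function.

## 1 Introduction

In neural networks and mixture models, the parameters that realize the true distribution form a set with singularities, so Laplace's method does not apply. Watanabe [13] found the formula that takes its place. The aim of this paper is to prove that formula simply and from the beginning.

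Let $p(x|w)$ be a probability density in $x$ for each $w$ in an open set $W'\subset R^d$, and let $\varphi$ be a prior density with support $W\subset W'$. Draw $X,X_1,\dots,X_n$ independently from a density $q$, and put

$$h(x,w)=\log\frac{q(x)}{p(x|w)},\qquad H(w)=E\,h(X,w),\qquad H_n(w)=\frac1n\sum_{j=1}^n h(X_j,w).$$

The Kullback distance $H$ is nonnegative, and its zeros in $W$ form the set $W_0$ of true parameters. We study the *stochastic complexity* $F(n)$ by comparing it with a deterministic integral $L(t)$:

$$F(n)=-E\log\int e^{-nH_n(w)}\varphi(w)\,dw,\qquad L(t)=\int e^{-tH(w)}\varphi(w)\,dw. \tag{1}$$

The proof in [13] evaluates $L$ by means of the b-function, the rationality of its roots [9], and an inverse Laplace transform. The books [15][16] use Hironaka's theorem [8], Mellin transforms of Schwartz distributions, and empirical processes. Bhattacharya, Pati and Plummer [3] remove the Mellin transform, but start from the normal form supplied by Hironaka's theorem. Greenblatt [6] evaluates $L$ without that theorem, by extending a separately developed resolution algorithm. Such algorithms [5][7] are elementary, but each fills a paper.

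Our proof is short because it asks very little of the change of variables. The charts are closed cubes which may overlap, and they need not fit together into a manifold. Their Jacobians need not be monomials, since Lemma 2 accepts any smooth nonnegative weight. The exponents of $H$ need not be even, since Lemma 3 does not require it. Charts of this weak kind can be constructed directly in about a page.

## 2 Main Results

We work under the following conditions.

(B.1) $\varphi$ is $C^\infty$ and $W$ is compact.

(B.2) $H$ is analytic on $W'$, and $h(x,\cdot)$ is $C^\infty$ there for $q$-almost every $x$. Moreover $E\sup_{w\in K}|\partial_w^\alpha h(X,w)|^2<\infty$ for every multi-index $\alpha$ and every compact $K\subset W'$.

(B.3) $W_0$ has prior probability zero, and the Taylor series of $\varphi$ is nonzero at some point of $W_0$.

**Theorem 1** *Under (B.1)–(B.3) there are a rational $\lambda_1>0$, an integer $1\le m_1\le d$ and a constant $C$ with*

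$$|F(n)-\lambda_1\log n+(m_1-1)\log\log n|<C\qquad(n\ge2).$$

*If $\varphi$ is positive at some point of $W_0$, then $\lambda_1\le d/2$.*

**Remarks.** This is Theorem 1 of [13], with two requirements made explicit that are tacit there.

(1) Besides (B.1), the conditions listed in [13] say that $h$ is continuous in $x$ and holomorphic in $w$ on a complex neighborhood $\Omega$ of $W$ independent of $x$. The proof there also treats $H$ as analytic and takes second moments of the Taylor series of $h$. Some integrability in $x$ is indispensable: the Appendix gives a model that meets the listed conditions and violates the formula. Later statements of the theorem assume $E\sup_\Omega|h(X,\cdot)|^s<\infty$ for some $s\ge2$; see [15] or [12, Appendix B]. By Cauchy's estimates, this implies (B.2) on a neighborhood of $W$. We do not need the further tail or relatively finite variance conditions imposed in those statements.

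(2) Condition (B.3) costs no generality. Given (B.1) and (B.2), it is necessary for the formula, as the Appendix also shows.

**Theorem 2** *Under the same conditions, for any $\epsilon>0$, the function*

$$J(z)=\int_{H(w)<\epsilon}H(w)^z\varphi(w)\,dw\qquad(\mathrm{Re}\,z>0)$$

*extends meromorphically to the complex plane. Its poles are negative rationals. The largest is $-\lambda_1$, and it has order $m_1$.*

Section 3 derives both theorems from a lemma on changes of variables, which is proved in Section 4.

## 3 Mathematical Structure

Write $I=[0,1]$. A *box* is a product of compact intervals of positive length. A function is *analytic* on a compact set if it is real analytic near that set, and is a *unit* if it also has no zeros on the set. A function on $I^d$ is *normal* if it equals $u^aU(u)$, where $u^a=u_1^{a_1}\cdots u_d^{a_d}$ has nonnegative integer exponents and $U$ is a unit. The letters $c,C$ denote positive constants, and $\asymp$ means that the ratio stays between two such constants in the limit considered.

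Call an analytic function $f$ *resolvable* on a compact set $K\subset R^d$ if there are finitely many *charts* $(g,\psi)$, with $g:I^d\to K$ analytic and $\psi\ge0$ smooth on $I^d$, such that every $f\circ g$ is normal and

$$\int_K\Phi(w)\,dw=\sum_{(g,\psi)}\int_{I^d}\Phi(g(u))\,\psi(u)\,du\qquad\text{for all Borel }\Phi\ge0. \tag{2}$$

**Lemma 1** *An analytic function on a box is either identically zero or resolvable on that box.*

Cover $W$ by finitely many cubes of a fine grid, all inside $W'$, and discard those of prior probability zero. Since $W_0$ has prior probability zero, $H$ vanishes identically on none of the others. Apply Lemma 1 to each, and absorb $\varphi\circ g$ into $\psi$. This gives finitely many charts with

$$\int\Phi\,\varphi\,dw=\sum_{(g,\psi)}\int_{I^d}\Phi(g(u))\,\psi(u)\,du,\qquad H(g(u))=u^aU(u),\quad U>0, \tag{3}$$

where $a$ and $U$ depend on the chart.

For a smooth $f$ on $I^d$, let $\mathrm{ord}_if$ be the least $l$ such that $\partial_i^lf$ is not identically zero on the face $u_i=0$, or $\infty$ if there is no such $l$. Taylor's formula with integral remainder, applied to each variable in turn, shows that

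$$\mathrm{ord}_if\ge k_i\ \text{ for all }i\quad\Longrightarrow\quad f=u^k\chi\ \text{ with $\chi$ smooth and }|\chi|\le\sup|\partial^kf|. \tag{4}$$

### 3.1 Upper bound and the Laplace integral

As in [13], the upper bound comes from Jensen's inequality. For the probability measure $d\pi=e^{-nH}\varphi\,dw/L(n)$,

$$\log\int e^{-nH_n}\varphi\,dw=\log L(n)+\log\int e^{-n(H_n-H)}d\pi\ \ge\ \log L(n)-n\int(H_n-H)\,d\pi .$$

The last integral has mean zero, so

$$F(n)\le-\log L(n). \tag{5}$$

We evaluate $L$ one chart at a time.

**Lemma 2** *Let $\psi\ge0$ be smooth on $I^d$, and put*

$$L_\psi(t)=\int_{I^d}e^{-tu^a}\psi(u)\,du,\qquad \lambda=\min_{i:\,a_i>0}\frac{\mathrm{ord}_i\psi+1}{a_i}\qquad(\min\emptyset=\infty).$$

*If $\lambda=\infty$, then $L_\psi(t)=O(t^{-N})$ for every $N$. Otherwise $L_\psi(t)\asymp t^{-\lambda}(\log t)^{m-1}$ as $t\to\infty$, for an integer $1\le m\le d$.*

**Proof.** If $\lambda=\infty$, then (4) gives $\psi\le C_Nu^{Na}$, and $e^{-ts}s^N\le N!\,t^{-N}$ proves the first assertion.

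*Monomial weights.* Let $a\ne0$ and consider the weight $u^b$ with real $b_i\ge0$. Following [3], normalize it to a probability density. The variables $-\log u_i^{a_i}$ with $a_i>0$ are then independent and exponential, with rates $(b_i+1)/a_i$. Suppose that the least rate is $\lambda$ and that it occurs $m$ times. Write $u^a=VR$, where $V$ collects these $m$ factors. Then $R\le1$, $ER^{-\lambda}<\infty$, and $-\log V$ has a gamma distribution. Hence

$$f(t):=Ee^{-tV}=c\,t^{-\lambda}\int_0^te^{-s}s^{\lambda-1}\big(\log(t/s)\big)^{m-1}ds .$$

The range $s\le1$ gives $f(t)\ge ct^{-\lambda}(\log t)^{m-1}$ for $t\ge2$. The inequality $\log(t/s)\le\log(2+t)+|\log s|$ gives $f(t)\le Ct^{-\lambda}(\log(2+t))^{m-1}$ for all $t>0$. Therefore

$$f(t)\le Ee^{-tVR}=Ef(tR)\le Ct^{-\lambda}(\log(2+t))^{m-1}ER^{-\lambda},$$

and the integral with weight $u^b$ has order $t^{-\lambda}(\log t)^{m-1}$.

*General weights.* Let $S$ be the set of indices attaining the finite minimum $\lambda$. By (4) we can write $\psi=u^b\chi$ with $\chi\ge0$ smooth, where $b_i=\mathrm{ord}_i\psi$ for $i\in S$ and $b_i+1>\lambda a_i$ for $i\notin S$. Let $m$ be the largest size of a set $T\subset S$ such that $\chi$ is not identically zero on $\{u_i=0,\ i\in T\}$. The choice of $b$ gives $m\ge1$.

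Take such a $T$ of size $m$. There is a box $[0,\delta]^T\times B$ on which $\psi\ge c\prod_{i\in T}u_i^{b_i}$. Since $u^a\le\prod_{i\in T}u_i^{a_i}$, rescaling and the monomial case give the lower bound.

For the upper bound, fix $u$, and now let $T$ index the $m$ smallest of the coordinates $u_i$, $i\in S$. For each $j\in S\setminus T$, the function $\chi$ vanishes on $\{u_i=0,\ i\in T\cup\{j\}\}$. This set is within distance $\sqrt d\,u_j$ of $u$, so $\chi(u)\le Cu_j$. Consequently, on all of $I^d$,

$$\psi(u)\le C\sum_{T\subset S,\ |T|=m}u^b\prod_{j\in S\setminus T}u_j^{1/d}.$$

Each summand is a monomial weight whose least rate is $\lambda$, occurring exactly $m$ times. ∎

In (3) we have $cu^a\le H\circ g\le Cu^a$, so Lemma 2 applies to every chart. At least one chart has $\lambda<\infty$. Indeed, by (B.3), $\varphi$ has a nonzero Taylor term of lowest degree $\ell$ at some $w_0\in W_0$. That term is nonnegative, so a small ball of radius $r$ about $w_0$ has prior probability at least $cr^{d+\ell}$. Since $w_0$ minimizes $H$, we have $H\le Cr^2$ on this ball. Taking $r=t^{-1/2}$ gives $L(t)\ge ct^{-(d+\ell)/2}$ for large $t$.

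Let $\lambda_1$ be the least $\lambda$ among the charts, and let $m_1$ be the largest $m$ among the charts attaining it. Then $\lambda_1$ is rational, and

$$L(t)\asymp t^{-\lambda_1}(\log t)^{m_1-1},\qquad 0<\lambda_1\le\frac{d+\ell}2,\qquad 1\le m_1\le d. \tag{6}$$

### 3.2 Lower bound

The next inequality, and the way it is used, are due to Watanabe [13]. So is the idea of dividing $h$ by a monomial [15, Theorem 6.1]. Here the divisibility follows from Fubini's theorem, and a standard Sobolev bound reduces the supremum to finitely many variances.

**Lemma 3** *There are random variables $A_n$ with $\sup_nEA_n^2<\infty$ such that, almost surely, $n|H_n-H|\le A_n\sqrt{nH}$ on a set of prior probability one.*

**Proof.** By (3) it suffices to treat the image of one chart. Write $f_x(u)=h(x,g(u))$ and $\kappa(s)=e^{-s}-1+s\ge0$. Since $Ee^{-h(X,w)}=\int_{q>0}p(x|w)\,dx\le1$, we have $E\kappa(h(X,w))\le H(w)$. Thus

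$$E\int_{I^d}\kappa(f_X(u))\,u^{-a}\,du\le\int_{I^d}U(u)\,du<\infty .$$

Each $f_x$ is bounded, and $\kappa(s)\ge cs^2$ on any bounded interval. Hence $\int f_x^2u^{-a}du<\infty$ for almost every $x$.

If $l=\mathrm{ord}_if_x$ is finite, then $|f_x|\ge cu_i^l$ near some point of the face $u_i=0$. Integrability forces the integer $2l-a_i$ to exceed $-1$. Thus $\mathrm{ord}_if_x\ge k_i:=\lceil a_i/2\rceil$ for all $i$. The same inequalities hold for $H\circ g$, and so almost surely for

$$D=\frac1{\sqrt n}\sum_{j=1}^n\big(f_{X_j}-H\circ g\big).$$

By (4), $|D|\le u^{a/2}\sup|\partial^kD|$. The required inequality therefore holds with $A_n=(\min U)^{-1/2}\sup|\partial^kD|$.

Apply $\sup_I|f|\le\int_I|f|+\int_I|f'|$ in each variable, and then the Cauchy–Schwarz inequality:

$$E\sup|\partial^kD|^2\le2^d\sum_{\sigma\in\{0,1\}^d}\int_{I^d}E|\partial^{k+\sigma}D|^2du=2^d\sum_{\sigma\in\{0,1\}^d}\int_{I^d}\mathrm{Var}\big(\partial^{k+\sigma}f_X(u)\big)\,du .$$

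The equality uses independence and differentiation under the expectation, which (B.2) permits. The right side does not depend on $n$, and is finite by (B.2). ∎

**Proof of Theorem 1.** Lemma 3 gives $nH_n\ge nH-A_n\sqrt{nH}\ge\frac12nH-\frac12A_n^2$. Insert this in (1) and combine it with (5):

$$-\log L(n/2)-\tfrac12EA_n^2\ \le\ F(n)\ \le\ -\log L(n). \tag{7}$$

Now apply (6). If $\varphi$ is positive at a point of $W_0$, we may take $\ell=0$. ∎

### 3.3 The zeta function

**Proof of Theorem 2.** Dropping the restriction $H<\epsilon$ changes $J$ by an entire function. By (3), the result is a finite sum of integrals $\int_{I^d}u^{az}U^z\psi\,du$. These are continued in the classical way [1][2]. Integrating by parts $N$ times in a variable $u_i$ with $a_i>0$ raises its exponent by $N$. It also produces denominators $a_iz+j$ with $1\le j\le N$, and boundary terms of the same type in fewer variables. Doing this in each such variable, with $N$ arbitrary, continues $J$ to the whole plane, with poles only among the numbers $-j/a_i$.

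For $s>0$, Fubini's theorem gives

$$\Gamma(s)\int H^{-s}\varphi\,dw=\int_0^\infty t^{s-1}L(t)\,dt .$$

By (6), this is finite for $s<\lambda_1$ and is $\asymp(\lambda_1-s)^{-m_1}$ as $s\uparrow\lambda_1$. So $J$ is holomorphic for $\mathrm{Re}\,z>-\lambda_1$ and has a pole of order $m_1$ at $-\lambda_1$. ∎

## 4 Resolution of Singularities by Cubes

It remains to prove Lemma 1. Stronger statements are known; the closest is [6, Theorem 2.1], which also uses cubes with smooth weights. The double induction below, the removal of the subleading coefficient, and observation (d) come from Bierstone and Milman [4, Section 4]. Power substitutions are used as in [11]. For our weak statement, one explicit cut completes the inductive step.

We use the *Weierstrass preparation theorem* [10]: if $P(v,y)$ is real analytic and $P(v_0,\cdot)$ has a zero of finite multiplicity $r$ at $y_0$, then near $(v_0,y_0)$ it is a unit times a monic polynomial of degree $r$ in $y-y_0$, whose other coefficients are real analytic in $v$ and vanish at $v_0$.

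We begin with four observations.

(a) *Resolvability is local.* Suppose each point of $K$ has a compact neighborhood in $K$ on which $f$ is resolvable. Take a finite smooth partition of unity subordinate to these neighborhoods, and multiply each weight $\psi$ by the pullback of the corresponding member. This resolves $f$ on $K$.

(b) *Substitutions compose.* If an identity of the form (2) holds for some analytic maps $g$ from boxes into $K$, and each $f\circ g$ is resolvable, then so is $f$. Thus we may cut $K$ into pieces that overlap in null sets. We may parametrize a piece by an analytic map that is a diffeomorphism on the interior of a box, since the Jacobian then has constant sign and its absolute value is smooth. We may also apply charts to the first $d-1$ variables alone, and discard unit factors of $f$.

(c) *Analytic factors of a normal function $u^aU$ are normal.* Write each factor as a monomial times an analytic function that vanishes identically on no face $u_i=0$. By the identity theorem, the product of the latter functions has the same property. It therefore equals $U$, and each of them is a unit.

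(d) *If $u^aU$ and $u^bV$ are normal, and their difference is zero or normal, then $a\le b$ or $b\le a$ componentwise.* Otherwise both $u^a$ and $u^b$ occur in the Taylor series of the difference at $0$. The exponent $\mu$ of the difference then satisfies $\mu\le a$ and $\mu\le b$. But $u^\mu$ occurs in one of the two original series, so $\mu\ge a$ or $\mu\ge b$, a contradiction.

**Proof of Lemma 1.** We use induction on $d$, the case $d=0$ being trivial. Write points of $R^d$ as $(v,y)\in R^{d-1}\times R$.

**Claim.** *Let $G(v)\not\equiv0$ and $P(v,y)$ be analytic on a box $K=B\times[y_-,y_+]$. Suppose that, for every $v\in B$, the zeros of $P(v,\cdot)$ avoid $y_\pm$ and have multiplicity at most $k$. Then $GP$ is resolvable on $K$.*

We prove the Claim by induction on $k$. If $k=0$, then $P$ is a unit, and we resolve $G$ in dimension $d-1$. Let $k\ge1$. By (a) and the case $k=0$, it suffices to work near a zero $(v_0,y_0)$ of $P$, of multiplicity $r\le k$.

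*Step 1: prepare $P$.* Apply Weierstrass preparation and discard the unit. Translate $y$ by an analytic function of $v$ so that the coefficient of $y^{r-1}$ disappears. Rescale $y$, and then shrink $B$ about $v_0$. Since $y_0\ne y_\pm$, a neighborhood of the zero in $K$ becomes $B\times[-1,1]$, on which

$$P=y^r+\sum_{j=2}^rc_j(v)\,y^{r-j},\qquad|c_j|\le2^{-j}.$$

If all $c_j$ vanish identically, we finish by resolving $G$ and putting $y=\pm t$ with $t\in I$. Otherwise, let $j$ range from now on over the indices with $c_j\not\equiv0$.

*Step 2: make the coefficients normal.* Apply Lemma 1 in dimension $d-1$ to the product of $G$, the $c_j$, and those differences $c_i^{r!/i}-c_j^{r!/j}$ that are not identically zero. By (b) and (c), we may assume that $B=I^{d-1}$ and that all these functions are normal. Write $c_j=v^{\alpha_j}U_j$. We make two more substitutions, both of which preserve normality.

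First cut $I^{d-1}$ into cubes of side $1/N$, and translate and dilate each back to $I^{d-1}$. On such a cube, either the new exponent of $c_j$ is zero, so that its new unit is $c_j$ itself, or its new unit is bounded by $\max|U_j|/N$. For large $N$ we thus obtain $|U_j|\le2^{-j}$.

Next replace each $v_i$ by $v_i^{r!}$, so that the vectors $\alpha_j/j$ become integral. By (d) they are totally ordered. Let $\gamma$ be the least of them. Then

$$P=y^r+\sum_jb_j(v)\,v^{j\gamma}y^{r-j},\qquad\sum_j|b_j|\le\tfrac12, \tag{8}$$

where the $b_j=v^{\alpha_j-j\gamma}U_j$ are analytic and at least one is a unit.

*Step 3: cut along $|y|=v^\gamma$.* On the *core* $|y|\le v^\gamma$, put $y=v^\gamma t$ with $t\in[-1,1]$. Then

$$GP=\big(Gv^{r\gamma}\big)\Big(t^r+\sum_jb_j(v)\,t^{r-j}\Big).$$

By (8), the polynomial in $t$ does not vanish at $t=\pm1$. Nor does it have a root of multiplicity $r$ for any $v$. As there is no $t^{r-1}$ term, such a root would be $0$, and every $b_j(v)$ would vanish. So the Claim for $k-1$ applies.

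To treat the rest, join $0$ to $\gamma$ by a chain of integer vectors, each step of the form $\beta\to\beta+e_i$ with $e_i$ a coordinate vector. This cuts the region $v^\gamma\le|y|\le1$, up to a null set, into *shells* $v_iv^\beta\le\pm y\le v^\beta$. Parametrize a shell by

$$v_i=st,\qquad y=\pm t\,v^\beta,\qquad(s,t)\in I^2,$$

keeping the other coordinates of $v$. This is a diffeomorphism on the open cube, with inverse $t=|y|/v^\beta$, $s=v_i/t$. In the new variables, $G$ and $y$ are normal, and $v^\gamma/y=\pm s\,v^{\gamma-\beta-e_i}$ is analytic and bounded by $1$. By (8), the bracket in

$$GP=G\,y^r\Big[1+\sum_jb_j(v)\,(v^\gamma/y)^j\Big]$$

is a unit. So $GP$ is already normal on each shell, and the Claim is proved.

Finally, let $f\not\equiv0$ be analytic on a box $Q=\prod_i[l_i,r_i]$, and put $P=f\prod_i(w_i-l_i)(r_i-w_i)$. At any point of $Q$, choose affine coordinates $(v,y)$ centered there such that $P(0,\cdot)$ has finite order $k$ at $0$. There is a small box $K$ about the origin in these coordinates on which $\partial_y^kP\ne0$, and on whose top and bottom faces $P\ne0$. The Claim, with $G=1$, resolves $P$ on $K$.

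By (c), each chart makes $f$ and all the factors $w_i-l_i$, $r_i-w_i$ normal. These factors therefore have constant nonzero signs on the open cube, which is mapped either into $Q$ or into its complement. The charts of the first kind resolve $f$ on $K\cap Q$. Observation (a) completes the proof. ∎

**Example.** Take $H=y^2+v^4/4$ on $I\times[-1,1]$ with a positive weight, so that $r=2$ and $\gamma=2$. Step 3 gives the following pieces.

| Piece | Substitution | $H$ | Jacobian | Rates |
|---|---|---|---|---|
| core | $y=v^2t$ | $v^4(t^2+1/4)$ | $v^2$ | $3/4$ |
| shells, $\beta=1$ | $v=st,\ y=\pm st^2$ | $s^2t^4(1+s^2/4)$ | $st^2$ | $1,\ 3/4$ |
| shells, $\beta=0$ | $v=st,\ y=\pm t$ | $t^2(1+s^4t^2/4)$ | $t$ | $1$ |

The least rate occurs at most once in each piece, so $\lambda_1=3/4$ and $m_1=1$.

## 5 Conclusion

Watanabe's formula follows from three elementary steps. Cutting into a core and shells makes $H$ a monomial times a unit. Comparison with monomial weights gives the order of $L(t)$. A variance computation then places $F(n)$ between $-\log L(n/2)-C$ and $-\log L(n)$.

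## Appendix

We justify the two remarks in Section 2. Nothing here is used in the proofs above.

**Integrability cannot be omitted.** Let $q(x)=x^{-2}$ for $x\ge1$, and let $h(x,w)=w^4x^{1-w^2}$. Put $p(x|w)=q(x)e^{-h(x,w)}$ for $x\ge1$, and spread the remaining mass uniformly on $[-1,0]$. Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)>0$. Since $h$ is continuous in $x$ and entire in $w$, all the conditions listed in [13] hold. So does (B.3), and $H(w)=w^2$ is even analytic.

Let $Z=\int e^{-nH_n}\varphi\,dw$ and $S=\sum_jX_j\ge1$. Since $nH_n\le w^4S$, we have $Z\ge cS^{-1/4}$. For $0<\theta<1$ we have $ES^\theta\le nEX^\theta=n/(1-\theta)$. Applying Jensen's inequality and letting $\theta\uparrow1$ gives $\limsup F(n)/\log n\le1/4$. If the formula of Theorem 1 held, then $\lambda_1\le1/4$, and $F(n)-\frac14\log n$ would be bounded above. However,

$$n^{1/4}Z=\int\exp\Big(-\frac{v^4}n\sum_jX_j^{\,1-v^2/\sqrt n}\Big)\varphi(n^{-1/4}v)\,dv .$$

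The integrand is at most $Ce^{-v^4}$. Almost surely it tends to zero for every $v\ne0$, because $\frac1n\sum_jX_j^\theta\to1/(1-\theta)$ for every rational $\theta\in(0,1)$. So $n^{1/4}Z$ is bounded and tends to zero almost surely. Fatou's lemma gives $F(n)-\frac14\log n\to\infty$, and the formula fails.

**Condition (B.3) is necessary.** Assume (B.1) and (B.2). If $W_0$ has positive prior probability, then $L$ is bounded away from zero, and (5) bounds $F$ above. Suppose instead that $W_0$ has probability zero, so that (3) and (7) hold, but that $\varphi$ vanishes to infinite order throughout $W_0$. The difficulty caused by such priors is noted in [14]. Every face $u_i=0$ with $a_i>0$ is mapped into the zeros of $H$, so $\mathrm{ord}_i\psi=\infty$. Lemma 2 and (7) then give $F(n)/\log n\to\infty$. In both cases the formula fails.
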